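# Predictive Information and Finite-Horizon Process Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning guarantees for rapidly mixing processes extend to mixtures of such processes. An arbitrarily weak coupling between the components, however, turns a mixture into a single slowly mixing process, and the guarantees become vacuous. We ask at how many time scales a stationary process can fail to look like a mixture of rapidly mixing ones. Allowing the components short periods, we show that the errors of the best such approximations, summed over all dyadic scales, are at most an absolute constant times the mutual information between past and future. No ergodicity, Markov property or mixing rate is assumed, and the bound is sharp up to the constant. For a hidden Markov process with $S$ states the sum is $O(\log S)$. As a consequence, PAC bounds for rapidly mixing data transfer to any process of finite predictive information, apart from a bounded number of dyadic sample sizes.

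## 1 Introduction

Finite-sample learning theory for dependent data usually starts from a known rate of mixing. Yu [1] showed how absolute regularity converts IID bounds into bounds for time series, and many results follow this pattern, such as [2, 3]. (Ergodicity alone gives uniform convergence on VC classes [4], but no rate.) Shalizi and Kontorovich [5] observed that such bounds survive the formation of mixtures, provided the learner is judged on the continuation of its own sample path. This led them to study mixtures of absolutely regular processes with a common mixing rate, or *uniform MARs*.

Being a mixture is a property of the infinite future, while training and testing occupy a finite stretch of time. Over that stretch, an ergodic process whose slow variables have not yet moved is as good as a mixture. One may therefore hope that a general process looks like a uniform MAR at most horizons, with a decomposition that changes as the horizon grows. Our aim is to prove this, and to count the horizons at which it fails.

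**Main results.** We measure the distance from a process to the mixtures of processes that forget their past in time $\ell$ (Definition 2). We give a criterion, free of the size of the state space, for a Markov chain to be near such a mixture (Theorem 1). Our central result bounds the sum of these distances over all dyadic $\ell$ by the predictive information (Theorem 2). It has corollaries for hidden Markov processes and for learning (Corollaries 1 and 2), and a matching lower bound (Theorem 3).

**Notation.** Processes are two-sided and take values in a standard Borel space. We write $X_i^j=(X_i,\dots,X_j)$, and $\rho_n$ for the law of $X_1^n$ under $\rho$. The past at time $t$, regarded as a sequence indexed by the non-positive integers, is $\Pi_t$. The letter $C$ denotes absolute constants, and logarithms are natural.

Total variation $\|\cdot\|$ is half the $L_1$ norm, $D$ is relative entropy, and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the chain rules for information [6] and the standard inequalities $h^2\le\|P-Q\|$, $h^2\le D/2$ and $\|P-Q\|^2\le D/2$. The triangle inequality in $L_2$ gives
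$$\mathbf E_P[g]\le 2\,\mathbf E_Q[g]+4h^2(P,Q)\qquad(0\le g\le1).\tag{1}$$

## 2 Decompositions over a Finite Horizon

We first fix what the components may be. A sequence that alternates between two symbols never forgets its phase, although its time averages converge at once. We therefore allow short periods.

**Definition 1.** A stationary law $\mu$ is *$\ell$-regular*, with period $p\le\ell$, if it is the average of $p$ consecutive shifts of a law $\mu'$ that is invariant under the shift by $p$ and satisfies
$$|\mu'(B\mid A)-\mu'(B)|\le 2^{-\lfloor t/\ell\rfloor}\tag{2}$$
for all $s$, all $t\ge1$, all non-null events $A$ determined by $X_{-\infty}^s$, and all events $B$ determined by $X_{s+t}^\infty$. The class of mixtures of $\ell$-regular laws is $\mathcal P_\ell$.

Condition (2) is uniform mixing, which is stronger than absolute regularity. When all periods equal one, a member of $\mathcal P_\ell$ is a $\tilde\beta$-uniform MAR in the sense of [5], with $\tilde\beta(t)=2^{-\lfloor t/\ell\rfloor}$.

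If the components leak into one another, the error of a decomposition accumulates with time. So we measure the error per mixing time.

**Definition 2.** The *decomposition defect* of a stationary law $\rho$ at scale $\ell$ is
$$\Delta(\ell)=\inf_{\rho'\in\mathcal P_\ell}\ \sup_{n\ge\ell}\ \frac{\ell}{n}\,h^2(\rho_n,\rho'_n).$$

Thus a single member of $\mathcal P_\ell$ imitates $\rho$ for about $1/\Delta(\ell)$ mixing times.

Consider a symmetric binary chain that flips with probability $a\le1/2$. Comparison with the mixture of the two constant sequences gives $\Delta(\ell)\le a\ell$. When $\ell\ge1/a$ the chain is itself $\ell$-regular, so $\Delta(\ell)=0$. The troublesome scale $1/a$ can lie anywhere, but $\sum_j\Delta(2^j)\le2$ for every $a$. We shall see that the reason is that the chain remembers only one bit.

## 3 Almost-Decomposable Chains

Suppose a Markov chain is a mixture of chains that mix, up to a period, well within $k$ steps. Then two things are true.

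1. Later observations hardly change a forecast, as long as its target is still $k$ steps away.
2. Forecasts averaged over two different long intervals nearly agree.

We need a converse whose constants do not depend on the state space. For a kernel $P$, write $\nu^x_t=P^t(x,\cdot)$, and let $\nu^x_T$ be the average of $\nu_t^x$ over an interval $T$ of integers.

**Theorem 1.** *Let $(W_t)$ be a stationary Markov chain and $k\ge2$. Assume that all the $\nu^x_k$ are dominated by one probability measure, and that*
$$\mathbf E\big\|\nu^{W_s}_k-\nu^{W_0}_{k+s}\big\|^2\le\eta\qquad(0\le s\le27k),\tag{3}$$
$$\mathbf E\big\|\nu^{W_0}_T-\nu^{W_0}_{T'}\big\|^2\le\eta\tag{4}$$
*for two intervals $T,T'\subset[0,9k]$ with $\max T+2k\le\min T'$.*

*Then there is a countable mixture of $C_0k$-regular processes whose law on $n$ consecutive times is within total variation $C\eta(1+n/k)$ of that of $W$, for every $n$. Here $C_0$ is an absolute power of two. The components of period greater than one have total weight at most $2\,\mathbf E\|\nu_k^{W_0}-\nu_{k+1}^{W_0}\|^2$.*

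The proof shows that forecasts are either nearly equal or nearly singular, a finite-time relative of the zero–two law of Ornstein and Sucheston [7]. It then builds a chain that is steered to respect the resulting classes. (Kitaev [8] obtains dimension-free structure theorems for channels that are almost idempotent in a worst-case norm. Our hypotheses hold only on average, and permit periods.)

**Proof:** Put $c=1/40$. We repeatedly use the fact that Markov kernels contract total variation.

*Step 1: good states.* Call $x$ *good* if $\|\nu^x_T-\nu^x_{T'}\|\le1/2$ and
$$\mathbf E_x\big\|\nu^{W_{ik}}_k-\nu^x_{(i+1)k}\big\|\le c^2\qquad(i=1,\dots,27).$$
By (3), (4) and the inequalities of Jensen and Markov, $W_0$ is good with probability at least $1-C\eta$.

Define
$$B^x_t=\{y:\|\nu^y_{2k}-\nu^x_{t+2k}\|\le c\}.$$
For good $x$, we claim that
$$\nu^x_t(B^x_t)\ge1-c\qquad(0\le t\le27k).\tag{5}$$
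This is trivial for $t=0$. Otherwise let $(i-1)k<t\le ik$ and $r=(i+1)k-t<2k$. The measure $\nu^{W_t}_r$ is the conditional expectation of $\nu^{W_{ik}}_k$ given $W_0^t$. Convexity therefore gives $\mathbf E_x\|\nu_r^{W_t}-\nu^x_{t+r}\|\le c^2$. Applying $P^{2k-r}$ and then Markov's inequality proves (5).

The triangle inequality also gives
$$B^x_t\cap B^y_u\ne\emptyset\quad\Longrightarrow\quad\|\nu^x_{t+s}-\nu^y_{u+s}\|\le2c\ \text{ for all }s\ge2k.\tag{6}$$

For good $x$, the sets $\bigcup_{t\in T}B_t^x$ and $\bigcup_{u\in T'}B_u^x$ must meet. Otherwise (5) would give $\|\nu^x_T-\nu^x_{T'}\|\ge1-2c$. Since $\max T\le7k$, (6) supplies an integer $q(x)\in[2k,9k]$ such that
$$\|\nu^x_t-\nu^x_{t+q(x)}\|\le2c\qquad\text{for all }t\ge9k.\tag{7}$$

*Step 2: a dichotomy.* Let
$$\mathcal N=\{\nu^x_t: x\text{ good},\ 9k\le t\le27k\}.$$
Suppose two members $\nu^x_t,\nu^y_u$ are at distance less than $1-2c$. By (5), $B_t^x$ meets $B_u^y$. Write $q=q(x)$ and $q'=q(y)$. By (7) and (6), used alternately, neighbours in the list
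$$\nu^x_t,\quad \nu^x_{t+q},\quad \nu^y_{u+q},\quad \nu^y_{u+q+q'},\quad \nu^x_{t+q+q'},\quad \nu^x_{t+q'},\quad \nu^y_{u+q'},\quad \nu^y_u$$
are within $2c$. So every distance in $\mathcal N$ is either at most $14c$ or at least $1-2c$.

As $28c<1-2c$, being within $14c$ is an equivalence relation on $\mathcal N$. Call its classes *phases*. There are countably many, because domination places $\mathcal N$ in a separable $L_1$ space.

*Step 3: the motion of phases.* By (7), every phase $\alpha$ has a representative $\nu^x_t$ with $9k\le t\le18k$. Set $\sigma\alpha=[\nu^x_{t+1}]$. By contraction, $\sigma[\nu^y_u]=[\nu^y_{u+1}]$ for every good $y$ and $9k\le u<27k$. Hence $\sigma^{q(x)}\alpha=\alpha$, and $\sigma$ is a permutation whose cycles have length at most $9k$.

Let $\xi_\alpha$ be such a representative, with $t\le18k$, of $\sigma^{-9k}\alpha$. Then $\xi_\alpha P^{9k}\in\alpha$.

Label each good state by $\kappa(x)=[\nu^x_{9k}]$. Let $s\le k$. If $W_0$ and $W_s$ are good but $\kappa(W_s)\ne\sigma^s\kappa(W_0)$, then
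$$\|\nu^{W_s}_k-\nu^{W_0}_{k+s}\|\ge\|\nu^{W_s}_{9k}-\nu^{W_0}_{9k+s}\|\ge1-2c.$$
By (3) this has probability at most $2\eta$. Stationarity and a union bound now give, for every $s\ge0$,
$$\mathbb P\big(W_0,W_s\text{ are good and }\kappa(W_s)=\sigma^s\kappa(W_0)\big)\ge1-C\eta(1+s/k).\tag{8}$$

*Step 4: the components.* Define a kernel $\tilde P$ on pairs $(w,\alpha)$ as follows. Draw $w'$ from $P(w,\cdot)$ and put $\alpha'=\sigma\alpha$. Then, independently with probability $1/k$, perform an *audit*: unless $w'$ is good and $\kappa(w')=\alpha'$, replace $w'$ by a draw from $\xi_{\alpha'}$.

Compare two starting points with the same phase $\alpha$. With probability at least $4^{-9}/2$, there is an audit in $[1,k]$ and none in $(k,10k]$. Condition on such a set of audit times, and let $s\le k$ be the last of them. From either starting point, the law of the first coordinate at time $s+9k$ is a mixture of members of the phase $\sigma^s\alpha$. The two laws are therefore within $14c$, and remain so at time $10k$.

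Thus $\tilde P^{10k}$ contracts laws of a common phase by an absolute factor less than one. For a suitable power of two $C_0\ge9$,
$$\big\|\tilde P^t((w,\alpha),\cdot)-\tilde P^t((v,\alpha),\cdot)\big\|\le2^{-\lfloor t/(C_0k)\rfloor}\quad\text{for all }w,v,\alpha,t.\tag{9}$$

Let $O$ be a cycle of $\sigma$, of length $p$, and let $\alpha\in O$. By (9), $\tilde P^{pC_0k}$ has a unique fixed law of phase $\alpha$. By uniqueness, $\tilde P^p$ fixes this law too. Averaging it around the cycle gives a $\tilde P$-invariant law $\lambda_O$.

The first coordinate of the stationary chain with marginal $\lambda_O$ is $C_0k$-regular with period $p$. Indeed, condition on the phase at time zero to obtain $\mu'$. Then (2) follows from (9) and the Markov property.

*Step 5: comparison with $W$.* Let $\lambda$ be the sub-probability law of $(W_0,\kappa(W_0))$ on the event that $W_0$ is good. On this event, start the audited chain from that pair and let it copy $W$ until its first replacement.

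The audit times are independent of $W$, and their expected number up to time $n$ is $n/k$. Apply (8) across each of the gaps into which they divide $[0,n]$. Outside an event of probability $C\eta(1+n/k)$, the audited chain copies $W$ up to time $n$ and ends at $(W_n,\kappa(W_n))$. In particular,
$$\|\lambda\tilde P^n-\lambda\|\le C\eta(1+n/k).\tag{10}$$

It remains to make the initial law stationary. Let $\tilde\lambda=\sum_O\lambda(\alpha\in O)\,\lambda_O$, and put
$$A=\frac1H\sum_{t=0}^{H-1}\tilde P^t,\qquad H=4(2C_0+9)k.$$
For any starting point $z$ with phase in $O$, (9) and $p\le9k$ give
$$\|A(z,\cdot)-\lambda_O\|\le(2C_0k+9k)/H=1/4.$$
So $A$ at least halves the norm of any signed measure having mass zero on each cycle. Apply this to $\lambda-\tilde\lambda$. Since $\tilde\lambda A=\tilde\lambda$, (10) yields
$$\|\lambda-\tilde\lambda\|\le2\|\lambda-\lambda A\|\le C\eta.$$

Start the audited chain from $\tilde\lambda$, and give the missing mass, which is at most $C\eta$, to any IID process. This is the required mixture. Finally, if $\kappa(x)$ lies on a cycle of length greater than one, then $\|\nu^x_k-\nu^x_{k+1}\|\ge1-2c$. Markov's inequality gives the last assertion. $\Box$

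## 4 Predictive Information

Bialek, Nemenman and Tishby [9] call
$$I(N)=I(X_{-\infty}^0;X_1^N)$$
the *predictive information*. They showed how an unknown parameter, that is, a mixture, makes it grow. We go in the other direction, from a bound on $I$ to a mixture.

Let $\gamma_m=I(X_1;X_{-\infty}^{-m}\mid X_{1-m}^0)$, the information lost per step by remembering only $m$ observations. This sequence is non-increasing, and $I(N)=\sum_{m<N}\gamma_m$. Consequently
$$\sum_{j=0}^J2^j\gamma_{2^j}\le2I(2^J).\tag{11}$$

Small predictive information therefore makes a process nearly Markov, as Sharan et al. [10] showed; Han, Jiang and Wu [11] use the same memory term for prediction. That says nothing about whether the Markov approximation mixes or decomposes. We will show that any failure of (3) or (4) also uses up information.

**Theorem 2.** *For every stationary process and every $J\ge0$,*
$$\sum_{j=0}^J\Delta(2^j)\le C\,I(2^J).$$

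The use of entropy increments to control how a transition kernel changes along a path goes back to Kaimanovich and Vershik [12], and appears quantitatively in Benjamini et al. [13]. Summing such increments over scales is familiar from regularity lemmas [14].

**Proof:** We may assume that $\gamma_0=I(1)$ is finite, so that every $I(N)$ is finite.

*Step 1: an information budget.* For a bounded random integer $U\ge0$ independent of $X$, put
$$\Theta(U,m)=I\big(\Pi_0;X_{U+1}^{U+m}\big).$$
The process shifted by $U$ has law $\rho$ and is independent of $U$. Also, $\Pi_0$ is a function of $(U,\Pi_U)$. Data processing and the chain rule therefore give $\Theta(U,m)\le I(m)$ and, for $m\ge\ell$,
$$\Theta(U,m)-\Theta(U,\ell)\le I(\Pi_0;X_{\ell+1}^m\mid X_1^\ell)\le m\gamma_\ell.\tag{12}$$

Let $V\ge0$ be a further independent bounded lag, and $Y=X_{V+U+1}^{V+U+m}$. For the same reasons,
$$\begin{aligned}\Theta(U,m)-\Theta(V+U,m)&=I(V,\Pi_V;Y\mid\Pi_0)\\&\ge2\,\mathbf E\big\|\mathrm{Law}(Y\mid V,\Pi_V)-\mathrm{Law}(Y\mid\Pi_0)\big\|^2.\end{aligned}\tag{13}$$

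Let $U_\ell$ be uniform on $\{\ell,\dots,2\ell-1\}$. Then $U_{8\ell}$ has the law of $V+U_\ell$, with $V$ uniform on $\{7\ell,8\ell,\dots,14\ell\}$. Define
$$\eta(\ell)=\ell\gamma_\ell+\big[\Theta(\ell,\ell)-\Theta(64\ell,\ell)\big]+\big[\Theta(U_\ell,\ell)-\Theta(U_{8\ell},\ell)\big].$$
Both brackets are non-negative by (13).

Write $a(\ell)=\Theta(\ell,\ell)$ and $b(\ell)=\Theta(U_\ell,\ell)$, which lie in $[0,I(\ell)]$. By (12),
$$\eta(\ell)\le73\,\ell\gamma_\ell+a(\ell)-a(64\ell)+b(\ell)-b(8\ell).$$
Over dyadic $\ell$ the differences telescope, leaving at most nine positive terms. With (11), this gives
$$\sum_{j=0}^J\eta(2^j)\le155\,I(2^J).\tag{14}$$

*Step 2: the Markov approximation.* Fix $\ell$, and put $W_t=X_{t-\ell+1}^t$. Let $P$ be the kernel that drops the oldest symbol of $w$ and appends one drawn from $\mathrm{Law}(X_1\mid W_0=w)$. The law of $W_0$ is $P$-invariant.

Since $\gamma_0<\infty$, we may choose this conditional law to be dominated, for every $w$, by the law of $X_1$. For $t\ge\ell$, all the $\nu^w_t$ are then dominated by the $\ell$-fold product of that law.

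By the chain rule, the expected relative entropy of $\mathrm{Law}(X_1^t\mid\Pi_0)$ from its Markov approximation is $t\gamma_\ell$. Hence
$$\mathbf E_\rho\big\|\mathrm{Law}(W_t\mid\Pi_0)-\nu_t^{W_0}\big\|^2\le t\gamma_\ell/2.\tag{15}$$
Likewise, the true and Markov laws of $W_0^t$ satisfy
$$h^2\le t\gamma_\ell/2.\tag{16}$$

*Step 3: the hypotheses of Theorem 1.* Take $k=2\ell$. For $s\le27k$, apply (13) with $U=m=\ell$ and $V=s$. Since $\ell+s\le64\ell$ and $\Theta(u,\ell)$ is non-increasing in $u$,
$$\mathbf E_\rho\big\|\mathrm{Law}(W_{s+k}\mid\Pi_s)-\mathrm{Law}(W_{s+k}\mid\Pi_0)\big\|^2\le\eta(\ell)/2.$$
Two applications of (15) give
$$\mathbf E_\rho\|\nu_k^{W_s}-\nu_{k+s}^{W_0}\|^2\le C\eta(\ell).$$
By (1) and (16), the same bound holds under the Markov law, with a larger $C$. This is (3).

Next apply (13) with $m=\ell$, $U=U_\ell$, and $V$ uniform on $\{7\ell,8\ell,\dots,14\ell\}$. Convexity gives
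$$\mathbf E_\rho\big\|\mathrm{Law}(Y\mid V,\Pi_0)-\mathrm{Law}(Y\mid\Pi_0)\big\|^2\le\eta(\ell)/2.$$
Each value of $V$ has probability $1/8$. At the two extreme values, $\mathrm{Law}(Y\mid V,\Pi_0)$ is the average of $\mathrm{Law}(W_t\mid\Pi_0)$ over $T=[9\ell,10\ell)$ and over $T'=[16\ell,17\ell)$, respectively. The mean squared distance between these two averages is thus at most $16\eta(\ell)$. By (15), condition (4) holds with $C\eta(\ell)$.

*Step 4: conclusion.* Apply Theorem 1 and keep only the last symbol of each state. This produces $\rho'\in\mathcal P_{2C_0\ell}$. By (16) and the triangle inequality for $h$,
$$h^2(\rho_n,\rho'_n)\le n\gamma_\ell+C\eta(\ell)(1+n/\ell).$$
Hence $\Delta(2C_0\ell)\le C\eta(\ell)$, and (14) bounds the sum over scales $2^j\ge2C_0$.

For the boundedly many smaller scales, compare $\rho$ with the IID process having the same marginal. The relative entropy on $n$ observations is at most $n\gamma_0$, so $\Delta(2^j)\le2^jI(1)$. $\Box$

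If the total predictive information $E=\sup_NI(N)$ is finite, then at most $CE/\epsilon$ dyadic scales have defect above $\epsilon$. If only $I(N)=o(\log N)$, then $\Delta(2^j)\to0$ along a set of $j$ of density one.

**Corollary 1.** *Let $\rho$ be a stationary hidden Markov process with $S\ge2$ hidden states and arbitrary emissions. There are laws $\rho^{(j)}\in\mathcal P_{2^j}$ and numbers $\eta_j\ge0$ such that*
$$\|\rho_n-\rho_n^{(j)}\|\le\eta_j\,\frac n{2^j}\quad(n\ge2^j),\qquad\sum_{j\ge0}\eta_j\le C\log S.$$
*If the hidden chain is lazy, holding with probability at least $1/2$ in every state, then each $\rho^{(j)}$ can be taken to have all periods equal to one, and so to be a uniform MAR.*

**Proof:** Memoryless emissions preserve (2) and contract total variation, so it suffices to treat the hidden chain. For that chain, $I(N)\le\log S$ and $\gamma_\ell=0$ for $\ell\ge1$. The Markov approximation above is exact, and Theorem 1 gives the bound in total variation. At scales below $2C_0$, take $\eta_j=1$.

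A lazy kernel $Q$ makes a binomial number of moves of another kernel. Comparing two consecutive binomial laws gives
$$\|\nu^w_{2\ell}-\nu^w_{2\ell+1}\|\le\max_x\|Q^{\ell+1}(x,\cdot)-Q^{\ell+2}(x,\cdot)\|\le\ell^{-1/2}.$$
The components of period greater than one thus have weight at most $2/\ell$. Replacing them by an IID process adds only a constant to $\sum_j\eta_j$. $\Box$

The closest earlier results are of three kinds. At infinite horizon, the dichotomies of Bradley [15] and Berbee [16] imply that an ergodic process with $E<\infty$ is absolutely regular up to a period. They give no rate, and our binary chain shows that $E$ cannot supply one.

The theory of metastability [17, 18] finds a hierarchy of up to $S-1$ time scales in families of chains on a fixed state space, in the limit where the scales separate. Corollary 1 applies to each individual stationary chain, and only $O(\epsilon^{-1}\log S)$ dyadic scales have defect above $\epsilon$.

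Decompositions of graphs into expanders [19] apply at every scale, but lose factors that grow with $\log S$. Our mixing times lose no such factor, and we need neither reversibility nor a Markov property.

## 5 Predictive PAC without Mixing Rates

Theorem 2 of [5] passes a guarantee from the components to their mixture. We can now pass guarantees to processes that are not mixtures of rapidly mixing components at all.

Let $\rho=\int\mu\,d\pi(\mu)$ be any mixture of stationary laws, possibly a single law, and put $\bar I(N)=\int I_\mu(N)\,d\pi(\mu)$. This omits the information created by the mixture itself. For instance, $\bar I=0$ for the de Finetti decomposition of an exchangeable sequence.

**Corollary 2.** *Fix an integer $K\ge1$. For each $j$, let $A_j$ be an event determined by $X_1^{K2^j}$ that has probability at most $\delta$ under every $2^j$-regular process. Then*
$$\sum_{j=0}^J\big(\rho(A_j)-2\delta\big)_+\le CK\,\bar I(2^J).$$
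*In particular, $\rho(A_j)\le3\delta$ for all but $CK\bar I(2^J)/\delta$ values of $j\le J$.*

**Proof:** Every member of $\mathcal P_{2^j}$ gives $A_j$ probability at most $\delta$. So by (1), every stationary $\mu$ satisfies
$$\mu(A_j)\le2\delta+4K\Delta_\mu(2^j).\tag{17}$$
Sum the positive parts using Theorem 2, integrate over $\pi$, and apply Jensen's inequality. $\Box$

The event $A_j$ may be the failure of any learning procedure. As an example, let $\ell=2^j$, and let $\mathcal F_j$ be a countable class of binary functions of $\ell$ consecutive observations, with VC dimension at most $d$. Let $A_j$ be the event that, for some $f\in\mathcal F_j$, the averages of $f(X_t^{t+\ell-1})$ over the training times $[1,L\ell]$ and the test times $(L\ell,2L\ell]$ differ by more than $\epsilon$.

To check the hypothesis, take $\mu,\mu',p$ as in Definition 1, and a multiple $a$ of $p$ in $[(r+1)\ell,(r+2)\ell)$. Under $\mu'$, any $m$ windows spaced $a$ apart are identically distributed. By (2), their joint law is within $m2^{-r}$ of the product law. Apply the IID VC bound, then average over the $a$ offsets and over successive stretches of length $ma$. The expected uniform deviation of either average from $\mathbf E_\mu f$ is at most
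$$C\sqrt{d/m}+m2^{-r}+m(r+2)/L.$$
Choose $m$, $r$ and $L$ in turn to make this at most $\epsilon\delta/2$. By Markov's inequality the hypothesis holds with $K=2L+1$, which depends only on $d$, $\epsilon$ and $\delta$.

When $\bar I$ is bounded, training risk therefore predicts test risk, uniformly over the class, at all but boundedly many dyadic sample sizes. Drucker [20] and Qiao and Valiant [21] showed that averages and certain other statistics of an arbitrary sequence can be predicted at a randomly chosen scale. Under our information bound, the whole law of the sample is controlled at most scales.

## 6 Processes with Many Exceptional Scales

The logarithm in Corollary 1 is necessary, even for lazy chains. Consider the walk on a cycle of $S$ states that advances with probability $1/2$, and let each $\mathcal F_j$ consist of the arcs, applied to the first observation of the window. Take $\epsilon=1/4$ and $\delta=1/8$. If $K2^j\le S$, the arc swept during training contains at most half of the test points with probability at least $1/2$. By (17), $\Delta(2^j)\ge1/(16K)$ at all these scales.

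The next result shows that Theorem 2 is also sharp for small defects, and that $o(\log N)$ cannot be relaxed to $O(\log N)$.

**Theorem 3.** *For every $\theta\in(0,1]$ and $J\ge3$, there is a stationary finite-state Markov chain with*
$$E\le(1+\theta J)\log2\qquad\text{and}\qquad\Delta(2^j)\ge\theta/2600\quad(0\le j\le J-3).$$
*There is also an ergodic process on a countable alphabet with $I(2^j)\le(j+2)\log2$ and $\Delta(2^j)\ge1/2600$ for every $j$.*

**Proof:** Suppose that, under $\rho$, the times of visits to some set form a residue class modulo $8\ell$ with probability $\theta$, and that otherwise the set is never visited. We claim that $\Delta(\ell)\ge\theta/2600$.

Let $G$ be the event of a visit in $[1,8\ell]$. Let $F$ be the event that the visits in $[1,10\ell]$ fit neither description. Then $\rho(G)=\theta$ and $\rho(F)=0$.

Take any $\mu'$ as in Definition 1, and let $u$ be the largest probability of a visit during an interval of length $\ell$. By periodicity, $u$ is attained on an interval $T\subset[1,2\ell]$. Also, $\mu'(G)\le8u$. Choose a multiple $s$ of the period in $[3\ell,4\ell)$.

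Visits in both $T$ and $T+s$ imply $F$. So does a visit in $T$ with none in $T+8\ell$. By (2),
$$\mu'(F)\ge u\left(u-\tfrac14\right)\qquad\text{and}\qquad\mu'(F)\ge u\left(1-u-\tfrac14\right).$$
Adding these gives $\mu'(F)\ge u/4\ge\mu'(G)/32$. The inequality between $F$ and $G$ is linear, so it holds for every $\rho'\in\mathcal P_\ell$. Using (1) twice at horizon $10\ell$,
$$\theta\le2\rho'(G)+4h^2\le64\rho'(F)+4h^2\le260h^2.$$
This proves the claim.

For the first assertion, give weight $\theta$ to the stationary rotation $x\mapsto x+1$ on $\mathbb Z/2^J\mathbb Z$, and the remaining weight to one extra absorbing state. Then $E\le H(X_0)\le(1+\theta J)\log2$. Apply the claim to the multiples of $2^{j+3}$.

For the second, let $\omega$ be a uniformly distributed $2$-adic integer, and let $X_t$ be the $2$-adic valuation of $\omega+t$. This is a factor of the odometer, so it is ergodic. The block $X_1^{2^j}$ is determined by $\omega\bmod2^j$ and one geometric variable of entropy $2\log2$, which bounds $I(2^j)$. Apply the claim to the set $\{x\ge j+3\}$. $\Box$

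## 7 Discussion and future work

Up to short periods, uniform MARs describe every stationary process of small predictive information at most time scales. Each scale at which the description fails uses up part of a fixed information budget. The decomposition is also observable to someone who knows the law, since in our construction the component is read, with high probability, from one window of recent observations.

We have bounded the number of exceptional scales but have not located them, and it would be useful to know when they can be recognized from a single sample path. We have not optimized the absolute constants, nor the dependence on $d$, $\epsilon$ and $\delta$ in the example of §5. A further question is what should replace predictive information for random fields, where information between neighbouring regions grows with their common boundary.
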